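\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Wo}{W_{\mathrm{out}}}
\newcommand{\Wi}{W_{\mathrm{in}}}
\newcommand{\Wr}{W_{\mathrm{res}}}

\title{Periodic-Point and Error Bounds for Autonomous Echo State Networks
from One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An echo state network fitted to one step of a map produces an approximate orbit
of that map when it runs on its own output. Jooma Abbajee, Anderson, Bhamjee and
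Visaya proved that a forecast started at a true periodic point nearly closes, and
that a nearly closed reservoir orbit gives an approximate periodic point of the
map. We obtain both statements as the two sides of one inequality, whose proof is
a single telescoping sum. The same sum yields their global and local prediction
bounds, with the same constants and no additional hypothesis. An explicit
reservoir shows that the constants are optimal. The summation device is
classical: it shortens the proof of the results as a whole, but for the basic
error estimate alone it is no simpler than the familiar induction.
\end{abstract}

\begin{quotation}
\noindent\bfseries
A forecasting network that runs on its own predictions makes a small mistake at
every step, and the dynamics may enlarge each mistake afterwards. If the error at
each moment is weighted by the largest enlargement still to come, then only the
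fresh mistakes can increase it. Adding these up controls the forecast and shows
how closely repeating motions of the network and of the true system must agree.
\end{quotation}

\section{Introduction}

Echo state networks are recurrent networks in which the internal weights are fixed
and a linear readout is fitted to data \citep{jaeger2001}. When the readout has
learned one step of a map $f$, returning it to the input turns the network into an
autonomous system $G$. \citet{source} compared the iterates of $G$ with those of
$f$. Their main result, Theorem~5 of that paper, transfers approximate periodicity
in both directions, at a cost determined by the one-step error and the Lipschitz
constant $L$ of $f$. Their Theorems~10 and~13 bound the forecast error through $L$
and through local Jacobian norms, respectively.

The estimate behind these results has a long history, and its authors describe it
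as standard, referring to \citet{palmer2000}. Inexact iteration of contractions
was treated by \citet{ortega1966}, building on work of Ostrowski and others.
Versions for an arbitrary Lipschitz constant appear in
\citet[Theorem~1]{asadi2018}, \citet[Lemma~3.1]{luneau2025} and
\citet[Lemma~7]{fang2026}. These last three proofs derive a recursion of the form
$E_{k+1}\le LE_k+\delta_k$ between forecast errors $E_k$ and one-step errors
$\delta_k$, and then iterate it. This is the simplest earlier argument known to
us. \citet{source} carry it out twice, once with $L$ and once with local
constants, and treat the two directions of their main theorem separately.

We replace these steps by one chain of inequalities (Lemma~\ref{lem:sum}). It
gives a two-sided form of the periodic-point theorem
(Theorem~\ref{thm:periodic}), the detection bound (Corollary~\ref{cor:detect}),
and both forecast bounds (Theorems~\ref{thm:global} and~\ref{thm:local}). The
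weights in the chain are the usual summation factors for a first-order recurrence
\citep[Section~2.2]{gkp1994}, and its last step is a discrete Gronwall inequality;
see \citet{emmrich1999} for a survey. Carrying each local error forward to the
final time is also the idea of ``Lady Windermere's fan'' in numerical integration
\citep{hnw1993}. All of the steps are proved below.

The simplification has a definite limit. It lies in the organization of the
argument, and its mechanism is not new. For the estimate on $E_n$ taken alone, we
have not found a proof strictly simpler than the two-line induction just
described.

\section{Reservoir Computing Model}
\label{sec:model}

Inputs lie in $\RR^{d_x}$ and reservoir states in $\RR^{d_r}$. Vectors carry the
Euclidean norm and matrices the spectral norm. With $\tanh$ acting on each
coordinate, the driven and autonomous updates are
\[
  F(r,x)=\tanh(\Wr r+\Wi x+b),\qquad G(r)=F(r,\Wo r).
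\]
In \citet{source}, the matrix $\Wr$ is symmetric with zero diagonal and norm
$\rho\in(0,1)$, the entries of $\Wi$ lie in $[-\sigma,\sigma]$, every entry of $b$
equals some $\beta\in(-1,1)$, and $\Wo$ minimizes the squared one-step error on a
training orbit. These choices matter only in Section~\ref{sec:validation}. The
bounds hold for arbitrary weights.

\begin{definition}[Autonomous runs]
Let $(x,r)$ be a pair in which the reservoir state $r$ has just received the input
$x$. Its \emph{forecast run} is the sequence
\[
  y_0=x,\qquad y_k=\hat f_k(x):=\Wo G^{k-1}(r)\quad(k\ge1).
\]
The \emph{output run} of any $\tilde r\in\RR^{d_r}$ is the sequence
$y_k=\Wo G^k(\tilde r)$, $k\ge0$.
\end{definition}

\section{Theoretical Framework}

The argument treats both kinds of run at once, because it applies to any finite
sequence of points.

\subsection{Setup and Standing Assumptions}

\begin{itemize}
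\item \textbf{Domain.} $K$ is a subset of $\RR^{d_x}$. Compactness is never
needed, and convexity enters only in Theorem~\ref{thm:local}.
\item \textbf{True map.} $f:\RR^{d_x}\to\RR^{d_x}$ satisfies
$\norm{f(u)-f(v)}\le L\norm{u-v}$ for all $u,v\in K$, where $L\ge0$.
\item \textbf{Constants.} We fix $n\ge1$ and $\varepsilon\ge0$, and write
$B_L(n)=1+L+\dots+L^{n-1}$.
\end{itemize}

\begin{definition}[Errors, closure gap, residual]
For a sequence $y_0,\dots,y_n$ in $\RR^{d_x}$, let $x_k=f^k(y_0)$ be the true
orbit of its first point. The \emph{forecast errors} and \emph{local errors} are
\[
  E_k=\norm{y_k-x_k},\qquad \delta_k=\norm{y_{k+1}-f(y_k)},
\]
and the \emph{closure gap} and \emph{residual} are
\[
  \kappa=\norm{y_n-y_0},\qquad R=\norm{x_n-y_0}.
\]
The sequence is \emph{admissible} if $x_k,y_k\in K$ and $\delta_k\le\varepsilon$
for $0\le k<n$. Nothing is assumed about whether $x_n$ or $y_n$ lies in $K$. We
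call $y_0\in K$ an \emph{$\eta$-approximate $n$-periodic point} of $f$ if
$R\le\eta$.
\end{definition}

\subsection{Telescoping Control of Autonomous Orbits}

\begin{lemma}[Weighted error sum]
\label{lem:sum}
Let $y_0,\dots,y_n$ be any sequence, and let $q_k\ge0$ satisfy
\begin{equation}
\label{eq:q}
  \norm{f(y_k)-f(x_k)}\le q_kE_k,\qquad 0\le k<n.
\end{equation}
Put $w_k=q_kq_{k+1}\cdots q_{n-1}$, with $w_n=1$. Then
\begin{equation}
\label{eq:chain}
  |\kappa-R|\;\le\;E_n\;=\;\sum_{k=0}^{n-1}w_{k+1}\,(E_{k+1}-q_kE_k)
  \;\le\;\sum_{k=0}^{n-1}w_{k+1}\,\delta_k .
\end{equation}
\end{lemma}

\begin{proof}
The triangle with vertices $y_0,y_n,x_n$ has sides $\kappa,R,E_n$, which gives the
first inequality. The middle sum has terms $w_{k+1}E_{k+1}-w_kE_k$, so it equals
$w_nE_n-w_0E_0=E_n$. The triangle with vertices $y_{k+1},f(y_k),f(x_k)$ has sides
$\delta_k$, $E_{k+1}$ and at most $q_kE_k$, so $E_{k+1}-q_kE_k\le\delta_k$.
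\end{proof}

No division occurs, so vanishing factors $q_k$ need no separate treatment. For an
admissible sequence we may take every $q_k=L$, and \eqref{eq:chain} gives
\begin{equation}
\label{eq:global}
  |\kappa-R|\;\le\;E_n\;\le\;\sum_{k=0}^{n-1}L^{n-1-k}\delta_k
  \;\le\;B_L(n)\,\varepsilon ,
\end{equation}
with the convention $0^0=1$.

\subsection{Periodic Points and Their Detection}

Parts (i)--(iii) below are Theorem~5 of \citet{source}.

\begin{theorem}[Two-sided periodic-point bound]
\label{thm:periodic}
Every admissible sequence satisfies $|\kappa-R|\le B_L(n)\varepsilon$. In
particular:
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item \textbf{From the map to the reservoir.} If $f^n(x^*)=x^*$ and the forecast
run of a pair $(x^*,r)$ is admissible, then
\[
  \|\hat f_n(x^*)-x^*\|\le B_L(n)\varepsilon .
\]
If moreover $f(x^*)=x^*$, then $\|\hat f_1(x^*)-x^*\|=\delta_0\le\varepsilon$.
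\item \textbf{From the reservoir to the map.} If the output run $(y_k)$ of
$\tilde r$ is admissible, then
\[
  \norm{f^n(y_0)-y_0}\le B_L(n)\varepsilon+\kappa,\qquad
  \kappa\le\norm{\Wo}\norm{G^n(\tilde r)-\tilde r}.
\]
\item \textbf{Closed reservoir orbits.} If $G^n(\tilde r)=\tilde r$ in (ii), then
$\kappa=0$, and $y_0$ is a $B_L(n)\varepsilon$-approximate $n$-periodic point
of~$f$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two-sided bound is \eqref{eq:global}. Part (i) is the case $R=0$, and its last
assertion is the definition of $\delta_0$. Part (ii) is the upper bound on
$R-\kappa$, together with $y_n-y_0=\Wo(G^n(\tilde r)-\tilde r)$. Part (iii) is
the case $\kappa=0$.
\end{proof}

Substituting a root-finding tolerance in (ii) gives their Corollary~8.

\begin{corollary}[Detection from an approximate root]
\label{cor:detect}
If $\norm{G^n(\tilde r)-\tilde r}\le\eta$ and the output run of $\tilde r$ is
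admissible, then $y_0=\Wo\tilde r$ has residual at most
$B_L(n)\varepsilon+\norm{\Wo}\eta$.
\end{corollary}

\subsection{Global and Local Error Propagation}

The next two statements are Theorems~10 and~13 of \citet{source}, whose setting is
the case of a forecast run.

\begin{theorem}[Global bound]
\label{thm:global}
Every admissible sequence satisfies $E_n\le B_L(n)\varepsilon$. Thus
$E_n\le n\varepsilon$ if $L=1$, and $E_n\le\varepsilon(L^n-1)/(L-1)$ if $L\ne1$.
For $L<1$ the latter bound is at most $\varepsilon/(1-L)$.
\end{theorem}

\begin{proof}
Evaluate the geometric sum in \eqref{eq:global}.
\end{proof}

\begin{theorem}[Local Jacobian bound]
\label{thm:local}
Let $K$ be convex and let $f$ be $C^1$ on an open set containing $K$. For an
admissible sequence, let $\ell_k$ be the maximum of $\norm{Df}$ on the segment
from $x_k$ to $y_k$, for $0\le k<n$. Then, with empty products equal to $1$,
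\[
  E_n\le\sum_{k=0}^{n-1}\delta_k\prod_{j=k+1}^{n-1}\ell_j
  \le\varepsilon\sum_{k=0}^{n-1}\prod_{j=k+1}^{n-1}\ell_j .
\]
The same bounds hold for $|\kappa-R|$.
\end{theorem}

\begin{proof}
Since $f(y_k)-f(x_k)=\int_0^1Df\bigl(x_k+s(y_k-x_k)\bigr)(y_k-x_k)\,ds$, the
choice $q_k=\ell_k$ satisfies \eqref{eq:q}. Apply \eqref{eq:chain} and
$\delta_k\le\varepsilon$.
\end{proof}

\begin{remark}[The smallest weights]
The right side of \eqref{eq:chain} is nondecreasing in each $q_k$. Hence the local
bound never exceeds the corresponding global bound with $L=\sup_K\norm{Df}$. The
best choice is the secant ratio $q_k=\norm{f(y_k)-f(x_k)}/E_k$, with $q_k=0$ when
$E_k=0$. It requires no regularity of $f$ and no supremum, although, like
$\ell_k$, it requires knowledge of the true orbit.
\end{remark}

\section{Validation on an Exact Example}
\label{sec:validation}

The proofs above are complete, and this section only checks that they lose nothing
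in the constant. \citet{asadi2018} observed that linear dynamics attain the
geometric error bound. We adapt that observation to the periodic-point bounds and
to the architecture of Section~\ref{sec:model}.

\begin{proposition}[Equality cases]
Fix $n\ge1$ and $L,\varepsilon>0$. In each of parts (i)--(iii) of
Theorem~\ref{thm:periodic}, the bound involving $B_L(n)\varepsilon$ is attained by
an affine map of $\RR$ with slope $L$ and a reservoir with zero training error.
\end{proposition}

\begin{proof}
\emph{The sequence.} For $c\ge0$, let $f(x)=Lx+c$ and
$y_k=(c-\varepsilon)B_L(k)$, where $B_L(0)=0$. Then
$y_{k+1}=f(y_k)-\varepsilon$ and $x_k=cB_L(k)$. The sequence is admissible for a
large compact interval $K$, and
\[
  \kappa=|c-\varepsilon|\,B_L(n),\qquad R=c\,B_L(n).
\]
This gives equality in (i) for $c=0$, in (ii) for $c\ge\varepsilon$, and in (iii)
for $c=\varepsilon$, once the sequence is realized as a run.

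\emph{Interpolation.} Fix $\sigma>0$ and $0<\beta<1$. For distinct reals
$u_1,\dots,u_m$, the functions $a\mapsto\tanh(au_i+\beta)$ are linearly
independent on $[-\sigma,\sigma]$, by a standard comparison of poles
\citep[cf.][]{asm1993}. Indeed, a linear relation extends meromorphically to
$\mathbb C$. If $u_i\ne0$, the $i$th function has poles, all on the line
$\operatorname{Re}a=-\beta/u_i$. These lines are distinct, so the corresponding
coefficients vanish. At most the nonzero constant $\tanh\beta$ remains, and its
coefficient vanishes too. The vectors $(\tanh(au_i+\beta))_{i=1}^m$ with
$|a|\le\sigma$ therefore span $\RR^m$. Hence arbitrary values at the $u_i$ are
taken by some function
\[
  g(x)=\sum_{j=1}^m\gamma_j\tanh(a_jx+\beta),\qquad |a_j|\le\sigma .
\]

\emph{The reservoir.} Since $f$ is bijective, we can choose a finite training orbit
that avoids $y_0,\dots,y_{n-1}$. Choose $g$ equal to $f$ on the training orbit and
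to $f-\varepsilon$ at $y_0,\dots,y_{n-1}$. Take $m$ isolated nodes with input
weights $a_j$ and readout weights $\gamma_j$. Add two nodes with zero input and
readout weights, joined by an edge of weight $\rho$. Then $\norm{\Wr}=\rho$ and
$\Wo F(r,x)=g(x)$ for all $r$ and $x$. The training error is zero, so $\Wo$ is a
least-squares minimizer, and every run starting at $0$ begins with
$y_0,\dots,y_n$.

For (i), use a state driven by the fixed point $x^*=0$. For (ii), use
$\tilde r=0$. For (iii), let $\tilde r$ be the fixed point of the contraction
$F(\cdot,0)$. As $c=\varepsilon$, we have $\Wo\tilde r=g(0)=0$, and so
$G(\tilde r)=\tilde r$.
\end{proof}

\section{Discussion and Conclusions}

The three theorems of \citet{source} follow from the single line
\eqref{eq:chain}, which uses two triangle inequalities and one cancellation. The
two directions of the periodic-point theorem are the two signs of $\kappa-R$, and
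the global and local bounds are two choices of $q_k$. This removes both
back-substitution calculations and the separate treatment of the two kinds of run.
The telescoping sum remains a rearrangement of the classical recursion, so the gain
is one of economy. The example of Section~\ref{sec:validation} shows that
$B_L(n)$ cannot be lowered under these hypotheses, although its weights are
specially chosen and it says nothing about a typical random reservoir. As in the
original work, $\varepsilon$ is assumed and not derived from the training data,
and the existence of an exact reservoir cycle near a true one is not asserted.

\end{document}
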